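# Summarize Once, Personalize Later: Constrained Submodular Maximization from a Single Digest

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one published file let every user build a good summary under her own constraints? A server knows a submodular utility on $n$ items and publishes a digest of polynomial size. A user, whose constraints are a $p$-system and $l$ knapsacks, then chooses a feasible set with no further access to the utility. We give a scheme, CAPSULE, with expected approximation ratio $O((n^{1/4}+p+l)\log n)$ for every non-negative submodular utility, monotone or not. This result places no limit on computation. The exponent $1/4$ is optimal, even for matroid rank functions and users who only specify a category and a summary length. The term $p$ is also necessary, up to logarithmic factors, for $p\le n^{1/3}$. For monotone utilities we also give a polynomial-time server with $n^{1/3}$ in place of $n^{1/4}$, and we show that this exponent is optimal for servers that make polynomially many value queries.

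## 1. Introduction

Mirzasoleiman, Badanidiyuru and Karbasi [2016] model personalized summarization as

$$\max f(S)\quad\text{s.t.}\quad S\in\xi, \tag{1}$$

where $f$ is non-negative and submodular, and $\xi$ is the intersection of a $p$-system with $l$ knapsacks. The two inputs come from different places:

- **The utility** describes the data, and many users can share it.
- **The constraints** describe one person's categories, budget and time.

Their algorithm, FANTOM, needs both inputs together and is run again for each user. We ask how much is lost if the work on $f$ is done once, before any user is known. The server publishes a digest, and each user solves (1) alone.

The obvious digest is a *sketch*, which approximates every value of $f$. For monotone $f$, the sketch of Goemans et al. [2009] gives ratio $O(\sqrt n\log n)$. This approach has a barrier: sketches of polynomial size must have error $\tilde\Omega(n^{1/3})$ [Balcan and Harvey, 2018].

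We show that a user can choose well without being able to evaluate. For fixed $p$ and $l$, with unrestricted computation, the best ratio obtainable from a digest of polynomial size is

$$\tilde\Theta(n^{1/4}).$$

Finding a good summary is therefore polynomially easier than estimating the optimal value. Indeed, if $f$ is monotone and the feasible sets are the subsets of $T$, the optimal value is $f(T)$, so the barrier for sketches applies to estimation.

The scheme asks the user to spread a fractional solution thinly. If she cannot spread enough mass, she already puts noticeable weight on the optimal solution. If she can, a short list of linear inequalities guarantees that her mass does not sit on a redundant set.

## 2. Related Work

| Server | Previous ratio | New ratio | New lower bound |
|---|---|---|---|
| Polynomial-size digest | $O(\sqrt n\log n)$, monotone $f$ | $O((n^{1/4}+p+l)\log n)$, any $f$ | $\tilde\Omega(n^{1/4}+\min\{p,n^{1/3}\})$ |
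| Polynomially many queries | $O(\sqrt n\log n)$, monotone $f$ | $O((n^{1/3}+p+l)\log n)$, monotone $f$ | $\tilde\Omega(n^{1/3})$ |

*Table 1. Guarantees for a user with no access to $f$ and unrestricted computation. The previous ratio, the best published one we know, comes from maximizing the sketch of Goemans et al. [2009].*

**Sketches:** Goemans et al. [2009] and Svitkina and Fleischer [2011] show that error $\tilde\Omega(\sqrt n)$ is unavoidable with polynomially many queries. Our query lower bound adapts their hidden-set instances. Badanidiyuru et al. [2012] study sketches for several classes of valuations. The closest work to ours is that of Balcan and Harvey [2018], who use expanders to lower the ranks of superpolynomially many sets in one matroid. Lemma 6.3 extends their construction from points to blocks that carry a matroid of their own.

**Optimization with limited information:** Feldman et al. [2023] improve FANTOM's guarantee when both inputs are available. Deletion-robust summaries [Mirzasoleiman et al., 2017] and one-way protocols [Feldman et al., 2020] restrict the items available to a later stage, but that stage can still evaluate $f$. In optimization from samples [Balkanski et al., 2017], the information about $f$ consists of random samples, and the constraint is known. Braverman et al. [2018] found that search can be easier than decision in simultaneous auctions.

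## 3. Problem Statement

Let $E$ be a set of $n\ge2$ items. For a set function $g$, write $g(A\mid Z)=g(A\cup Z)-g(Z)$. For a vector $x$, write $x(A)=\sum_{e\in A}x_e$.

A downward-closed family $\mathcal I\ni\emptyset$ is a *$p$-system* if, inside every $X\subseteq E$, the sizes of any two maximal members differ by a factor of at most $p$. A *knapsack* requires $c(S)\le1$ for a non-negative vector $c$. A *matroid rank function* is an integer-valued submodular function that vanishes on $\emptyset$ and has all single-item marginals in $\{0,1\}$.

A *scheme* consists of two rules. The server maps $f$ to a string, the *digest*. The user maps the digest and $\xi$ to a random set $S\in\xi$. The scheme has *ratio* $\alpha$ if

$$\mathbb E f(S)\ge \frac1\alpha\max_{O\in\xi}f(O)$$

for every $f$ and every permitted $\xi$. Our lower bounds allow the two parties to share random bits.

## 4. Personalized Summarization from a Digest

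**Recommendation:** A service publishes one digest of its catalogue. Genre limits and budgets stay on the viewer's device, and the viewer can change them without contacting the service.

**Category summaries:** The simplest personalized request is for at most $a$ items from a category $T\subseteq E$. This is a partition matroid constraint, and we call its owner a *category user*. Category users already force the exponents $1/4$ and $1/3$.

A utility with a short formula can be published whole. Our results concern what follows from submodularity alone, which is the level of generality of FANTOM's guarantee.

## 5. Our Algorithm: CAPSULE

CAPSULE (CAPped SUbmodular seLEction) has three parts. First, the server prepares inequalities for one scale of marginal values. Second, the user solves and rounds a capped linear program at that scale. Third, we handle all scales and remove the assumption of monotonicity. All proofs are in the Appendix.

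In the first two parts, $g$ is monotone and submodular with $g(\emptyset)=0$. We fix a scale $\theta>0$ and an integer $\tau\ge1$.

### 5.1. Guards

For $Z\subseteq E$, let $D(Z)=\{e: g(e\mid Z)\le\theta/2\}$. The *guard* of $Z$ is the inequality

$$x(D(Z))\le\min\{n,\lfloor 2g(Z)/\theta\rfloor\}.$$

It takes $O(n)$ bits to write down. Call a set $O$ *solid* if $g(O')\ge\theta|O'|$ for all $O'\subseteq O$.

**Lemma 5.1.** *The indicator vector of a solid set satisfies every guard.*

Guards should exclude vectors that are widely spread but redundant. Let $K$ be a power of two with $\tau/2<K\le n$. A *$K$-threat* is a vector $y\in[0,1/\tau]^E$ such that:

1. its entries are multiples of $1/n$, and $y(E)=K$;
2. some *witness* $Z$ has $g(Z)\le \theta K/(8\tau)$ and $g(e\mid Z)\le\theta/8$ whenever $y_e>0$.

A list of guards is *complete* if it contains the guard of $\emptyset$ and every threat, for every such $K$, violates a guard in the list. The next theorem is the source of the exponent $1/4$.

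**Theorem 5.2.** *If $\tau^4\ge n$, there is a complete list of $O(n^{3/2}\log^2n)$ guards.*

For larger $\tau$, random guards suffice.

**Theorem 5.3.** *If $\tau^3\ge24n$, a polynomial-time algorithm with a value oracle produces $O(n\log^2n)$ guards that form a complete list with probability at least $1-n^{-4}$.*

### 5.2. Capped Selection

> **Algorithm 1** Capped selection
>
> **input** A list of guards, the constraints $\xi$, and $w=\tau+p+l$.
>
> 1. Maximize $x(E)$ over $x\in\operatorname{conv}\{\mathbf 1_S:S\in\xi\}$, subject to the guards and to $x_e\le1/\tau$ for all $e$.
> 2. Let $M=x(E)$. If $M=0$, return $\emptyset$.
> 3. With probability $1/2$, return a random $S\in\xi$ with $\Pr[e\in S]=x_e$ for all $e$.
> 4. Otherwise, draw $\lceil M/(16w)\rceil$ items independently from $x/M$. Starting from $S=\emptyset$, add each drawn item if feasibility is preserved. Return $S$.

**Theorem 5.4.** *If the list is complete, then for every solid $O\in\xi$ the output of Algorithm 1 satisfies*

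$$\mathbb E g(S)\ge\frac{\theta|O|}{1024\,(\tau+p+l)}.$$

### 5.3. CAPSULE

Let $S_{1/2}$ be a uniformly random subset of $S$, and define

$$\bar f(S)=\mathbb E f(S_{1/2}),\qquad g_0(S)=\min_{T\supseteq S}\bar f(T).$$

The second operation is the standard monotonization of a submodular function.

**Lemma 5.5.** *If $f$ is non-negative and submodular, then $g_0$ is monotone and submodular, and $f(S)/4\le g_0(S)\le\bar f(S)$ for all $S$.*

> **Algorithm 2** CAPSULE
>
> **Server.** Let $g=g_0-g_0(\emptyset)$, $\tau=\lceil n^{1/4}\rceil$ and $L=\lceil\log_2 2n\rceil$.
>
> 1. Publish the items with $g(\{e\})>0$, in decreasing order of this value.
> 2. For each such $e$ and each $j\in[L]$, publish a complete list for $\theta=g(\{e\})/2^j$.
>
> **User.**
>
> 1. Find the first published item $e^*$ with $\{e^*\}\in\xi$. If there is none, return $\emptyset$.
> 2. Choose $j\in[L]$ uniformly. Run Algorithm 1 on the list for $(e^*,j)$, obtaining $S$.
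> 3. Return $S_{1/2}$.

**Theorem 5.6.** *For every non-negative submodular $f$, CAPSULE has a digest of $O(n^{7/2}\log^3n)$ bits. Every user with a $p$-system and $l$ knapsacks obtains ratio $O((n^{1/4}+p+l)\log n)$. No bound on running time is asserted.*

**Proposition 5.7.** *For monotone $f$, a randomized polynomial-time server with a value oracle achieves ratio $O((n^{1/3}+p+l)\log n)$. The user's computation is unrestricted.*

Neither digest depends on $p$ or $l$.

## 6. Lower Bounds

**Theorem 6.1.** *Consider a scheme whose digests have $C\ge1$ bits, and let $\lambda=\lceil\log_2(2Cn)\rceil$. Even when $f$ is a matroid rank function, its ratio is*

*(a) $\Omega(n^{1/4}/\lambda^2)$ for category users;*

*(b) $\Omega(\min\{p,\,n^{1/3}/\lambda^2\})$ for users with a $p$-system and no knapsacks.*

**Bad example for every short digest.** There are $a^3$ blocks of $2a$ items. A user's category consists of $a$ items from each of $a$ blocks. In each of her blocks, one secret item is valuable. All her other items together have rank $O(\lambda^2)$. The difficulty is to fit so many users into one matroid that the digest cannot reveal their secrets.

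Two lemmas accomplish this. In both, $\lambda\ge2$ is an integer, $N=2^\lambda$, and $32\lambda\le a\le N$. The first hides the secrets within a block.

**Lemma 6.2.** *There are $a$-subsets $Q_1,\dots,Q_N$ of a set $Y$ of size $2a$ with the following property. For every choice of $z_i\in Q_i$, some matroid rank function $\rho$ on $Y$ satisfies $\rho(Y)\le8\lambda$ and $\rho(z_i\mid Q_i\setminus\{z_i\})=1$ for all $i$.*

The second creates redundancy across blocks while preserving the secret items.

**Lemma 6.3.** *There are $a$-subsets $P_1,\dots,P_N$ of a set $V$ of size $a^3$ with the following property. Let $\rho$ be a matroid rank function on a finite set $Y$ with $\rho(Y)\le8\lambda$, and let $B_1,\dots,B_N\subseteq Y$. Then some matroid rank function $f$ on $V\times Y$ satisfies, for every $i$,*

$$f(P_i\times B_i)\le64\lambda^2,\qquad f(P_i\times\{z\})=a\ \text{ whenever }\rho(z\mid B_i)=1.$$

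**Bad example for servers with few queries.** Against such a server it suffices to hide one category.

**Theorem 6.4.** *If the server makes at most $q\ge1$ value queries, the ratio is $\Omega(n^{1/3}/\log(qn))$. This holds for matroid rank functions, category users and digests of any length.*

## 7. Conclusion

For fixed $p$ and $l$, optimizing from a polynomial-size digest costs a factor $\tilde\Theta(n^{1/4})$ when computation is unrestricted. For monotone utilities and a server limited to polynomially many queries, the cost is $\tilde\Theta(n^{1/3})$. We have not determined the logarithmic factors, the optimal dependence on $l$, or the smallest digest that attains the exponent $1/4$.

## References

A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden. Sketching valuation functions. In *SODA*, 2012.

M.-F. Balcan and N. Harvey. Submodular functions: Learnability, structure, and optimization. *SIAM J. Comput.*, 2018. arXiv:1008.2159.

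E. Balkanski, A. Rubinstein, and Y. Singer. The limitations of optimization from samples. In *STOC*, 2017.

M. Braverman, J. Mao, and S. M. Weinberg. On simultaneous two-player combinatorial auctions. In *SODA*, 2018.

U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.

M. Feldman, C. Harshaw, and A. Karbasi. How do you want your greedy: Simultaneous or repeated? *JMLR*, 2023.

M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. In *STOC*, 2020.

M. Goemans, N. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. In *SODA*, 2009.

B. Mirzasoleiman, A. Badanidiyuru, and A. Karbasi. Fast constrained submodular maximization: Personalized data summarization. In *ICML*, 2016.

B. Mirzasoleiman, A. Karbasi, and A. Krause. Deletion-robust submodular maximization: Data summarization with "the right to be forgotten". In *ICML*, 2017.

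Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011.

## Appendix A. Proofs for Section 5

In the first four proofs we rescale $g$ so that $\theta=1$. There are at most $(n+1)^n$ threats for each $K$.

### Proof of Lemma 5.1

Let $O$ be solid and $O'=O\cap D(Z)$. Then

$$|O'|\le g(O')\le g(Z)+\sum_{e\in O'}g(e\mid Z)\le g(Z)+|O'|/2.$$

So the integer $|O'|$ is at most $2g(Z)$, and it is also at most $n$. ∎

### Proof of Theorem 5.2

Fix $K$, and put $b=K/(8\tau)$ and $\delta=1/(16\sqrt n)$. We claim that, for every nonempty family of $K$-threats, some guard is violated by at least a $\delta$ fraction of the family.

Given the claim, we repeatedly add such a guard and discard the threats that violate it. This removes all $K$-threats after $O(\delta^{-1}n\log n)$ steps. Summing over the $O(\log n)$ values of $K$ proves the theorem.

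Suppose the claim fails for some family, and fix a witness for each of its threats. Draw threats uniformly and independently from the family. Let $(y,Z)$ and $(y',Z')$ be two of them with their witnesses, and let $U_j$ be the union of the witnesses of $j$ further draws.

*Choosing a set to condition on.* The sequence $\mathbb E\,g(Z\mid U_j)$ is non-increasing and lies in $[0,b]$. Hence it drops by at most $b/\tau$ from $j$ to $j+1$ for some $0\le j<\tau$. For this $j$, put $U=U_j$ and

$$I=g(Z\mid U)-g(Z\mid U\cup Z')=g(Z\mid U)+g(Z'\mid U)-g(Z\cup Z'\mid U).$$

Then $I\ge0$ and $\mathbb E I\le b/\tau$. Let $H=E\setminus D(U)$. We bound the expectation of

$$X=\sum_{e\in H}y_ey'_e$$

in two ways.

*Lower bound.* Let $\bar y=\mathbb E y$, and fix $U$. Subadditivity gives $2g(U)\le2\tau b=K/4$. The vector $y$ satisfies the guard of $U$ with probability greater than $1-\delta$, so

$$\bar y(H)\ge(1-\delta)\cdot\tfrac34K\ge K/2.$$

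By independence and Cauchy–Schwarz,

$$\mathbb E[X\mid U]=\sum_{e\in H}\bar y_e^{\,2}\ge\frac{K^2}{4n}. \tag{2}$$

*Upper bound.* If $X>0$, some item $e$ has $g(e\mid U)>1/2$, while $g(e\mid Z)$ and $g(e\mid Z')$ are at most $1/8$. Submodularity and monotonicity give

$$
\begin{aligned}
g(Z\mid U)+g(Z'\mid U)+\tfrac14
&\ge g(Z\cup\{e\}\mid U)+g(Z'\cup\{e\}\mid U)\\
&\ge g(Z\cup Z'\mid U)+g(e\mid U).
\end{aligned}
$$

Thus $X>0$ implies $I>1/4$. By Markov's inequality, $\Pr[X>0]\le4b/\tau$.

The support of $y'$ lies in $D(Z')$, and its entries are at most $1/\tau$. So $X\le y(D(Z'))/\tau$. This is at most $2b/\tau$ if $y$ satisfies the guard of $Z'$, and it is always at most $K/\tau$. Since $y$ is independent of $Z'$, it violates that guard with probability less than $\delta$. Therefore

$$\mathbb EX\le\frac{2b}{\tau}\cdot\frac{4b}{\tau}+\frac{\delta K}{\tau}=\frac{K^2}{8\tau^4}+\frac{\delta K}{\tau}.$$

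The first term is at most $K^2/(8n)$. The second is strictly less than $K^2/(8n)$, because $K\tau>\tau^2/2\ge\sqrt n/2$. This contradicts (2). ∎

### Proof of Theorem 5.3

Fix $K$ and let $E_K=\{e:g(\{e\})\le3K/(8\tau)\}$. Form $R$ by including each item of $E_K$ independently with probability $1/\tau^2$. We show that any fixed $K$-threat $y$ violates the guard of $R$ with probability at least $1/5$.

Let $Z$ be a witness for $y$. If $y_e>0$, then

$$g(\{e\})\le g(Z)+1/8\le3K/(8\tau),$$

so $e\in E_K$. We can therefore couple $R$ with a subset $R'\subseteq R$ that contains each $e$ independently with probability $y_e/\tau$.

Submodularity gives $g(R')\ge\sum_{e\in R'}g(e\mid R'\setminus\{e\})$. The event $e\in R'$ is independent of $R'\setminus\{e\}$, and $g(e\mid R'\setminus\{e\})\ge g(e\mid R)$. Hence

$$\sum_e\frac{y_e}{\tau}\,\mathbb E g(e\mid R)\le\mathbb E g(R')\le g(Z)+\frac{\mathbb E|R'|}{8}\le\frac K{4\tau}.$$

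It follows that $\mathbb E\,y(E\setminus D(R))\le K/2$. By Markov's inequality, $y(D(R))\ge K/4$ with probability at least $1/3$.

Also,

$$\mathbb Eg(R)\le \frac n{\tau^2}\cdot\frac{3K}{8\tau}\le \frac K{64},$$

so $2g(R)\ge K/4$ with probability at most $1/8$. The guard is thus violated with probability at least $1/3-1/8>1/5$.

Take $O(n\log n)$ independent samples for each $K$, add the guard of $\emptyset$, and apply a union bound over all threats. Each guard needs $O(n)$ value queries. ∎

### Proof of Theorem 5.4

*Line 3.* Let $O'=\{e\in O:x_e<1/\tau\}$. This set is feasible and solid. For small $\eta>0$, the vector $(1-\eta)x+\eta\mathbf 1_{O'}$ respects the caps, and by Lemma 5.1 it satisfies the guards. Optimality of $x$ gives $|O'|\le M$.

If $M=0$, then $O=O'=\emptyset$ and we are done. Otherwise, line 3 yields

$$\mathbb Eg(S)\ge\mathbb E|S\cap O|=x(O)\ge\frac{\max\{|O|-M,0\}}{\tau}. \tag{3}$$

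*Line 4.* We show that this line yields

$$\mathbb Eg(S)\ge M/(512w). \tag{4}$$

Averaging (3) and (4) then proves the theorem.

The first draw is always accepted, since every item in the support of $x$ is feasible alone. By the guard of $\emptyset$, its value exceeds $1/2$. This proves (4) when $M<4\tau$.

Assume $M\ge4\tau$. Let $K$ be the power of two with $M/8<K\le M/4$, and put $b=K/(8\tau)>M/(64\tau)$. We claim that

$$g(Z)\le b\quad\Longrightarrow\quad x(\{e:g(e\mid Z)>1/8\})\ge M/2. \tag{5}$$

If not, restrict $x$ to the items with $g(e\mid Z)\le1/8$ and round its entries down to multiples of $1/n$. The remaining mass is at least $M/2-1\ge K$. Lower entries further, in steps of $1/n$, until the mass is $K$. The result is a threat $y\le x$. It violates a listed guard, so $x$ does too, a contradiction.

Let $m=\lceil M/(16w)\rceil$. Consider draw $i$ with $2\le i\le m$, and let $S$ be the current set. Let $B$ consist of the items whose addition would violate the $p$-system. Since $S$ is maximal in $S\cup B$, every independent subset of $B$ has at most $p|S|$ items. Hence $x(B)\le p(i-1)$.

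In each knapsack, one draw has expected cost at most $1/M$. So the first $i$ draws exceed that budget with probability at most $i/M\le2(i-1)/M$. Altogether, draw $i$ is rejected with probability at most

$$(p+2l)(i-1)/M\le1/8.$$

If the final value exceeds $b$ with probability at least $1/8$, its expectation is at least $b/8$, which gives (4). Otherwise, before each draw the value is at most $b$ with probability at least $7/8$. By (5), each draw is then accepted and gains more than $1/8$ with probability at least $7/16-1/8>1/4$. The expected final value is at least $m/32$, which again gives (4). ∎

### Proof of Lemma 5.5

The function $\bar f$ is an average of the submodular functions $S\mapsto f(S\cap H)$ over $H\subseteq E$. The function $g_0$ is monotone and at most $\bar f$ by definition. If $T,T'$ attain the minima for $S,S'$, then $T\cup T'$ and $T\cap T'$ are admissible for $S\cup S'$ and $S\cap S'$. So $g_0$ is submodular.

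Feige et al. [2011] show that every submodular $h$ satisfies

$$\mathbb Eh(A_{1/2})\ge\tfrac12\big(h(\emptyset)+h(A)\big).$$

Taking $h=f$ gives $\bar f(S)\ge f(S)/2$. For $T\supseteq S$, condition on $S_{1/2}$ and take $h(\cdot)=f(S_{1/2}\cup\cdot)$ and $A=T\setminus S$. This gives $\bar f(T)\ge\bar f(S)/2$. Hence $g_0(S)\ge f(S)/4$. ∎

### Proof of Theorem 5.6 and Proposition 5.7

There are at most $nL$ lists, so Theorem 5.2 gives the stated size.

Let $O=\{o_1,\dots,o_k\}$ maximize $g$ over $\xi$. If $e^*$ does not exist, then $g(O)=0$ and (6) below holds with $S=\emptyset$. Otherwise put $G=g(\{e^*\})\le g(O)$. The marginals $d_i=g(o_i\mid\{o_1,\dots,o_{i-1}\})$ lie in $[0,G]$. Define

$$\theta_j=G/2^j,\qquad O_j=\{o_i:\theta_j<d_i\le2\theta_j\}.$$

By submodularity, $O_j$ is solid at scale $\theta_j$. The marginals outside all $L$ classes sum to at most $nG/2^L\le g(O)/2$. Thus $\sum_j\theta_j|O_j|\ge g(O)/4$. Theorem 5.4 now gives

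$$\mathbb Eg(S)\ge\frac{g(O)}{4096\,wL}. \tag{6}$$

The output $S_{1/2}$ is feasible. By Lemma 5.5 and $g_0(\emptyset)\ge0$,

$$\mathbb Ef(S_{1/2})\ge g_0(\emptyset)+\mathbb Eg(S)\ge\frac{g_0(O)}{4096\,wL}\ge\frac{\max_{A\in\xi}f(A)}{2^{14}\,wL}.$$

For Proposition 5.7, use $g=f-f(\emptyset)$ and $\tau=\lceil(24n)^{1/3}\rceil$, build the lists by Theorem 5.3, and return $S$ itself. All the lists are complete with probability at least $1-nL/n^4\ge1/2$. On that event, (6) holds for every user. ∎

## Appendix B. Proofs for Section 6

### Proof of Lemma 6.2

*The sets.* Let $Y=[a]\times[2]$, and let the $Q_i$ be graphs of independent uniform functions $[a]\to[2]$. We need two properties:

1. any $2\lambda+1$ sets with distinct indices have at most $4\lambda$ common points;
2. $|Q_i\setminus Q_j|\ge2\lambda$ whenever $i\ne j$.

A fixed collection of $2\lambda+1$ functions agrees at a given coordinate with probability $N^{-2}$. Since $a\le N$, property 1 fails with probability at most

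$$N^{2\lambda+1}(aN^{-2})^{4\lambda}\le N^{1-2\lambda}<1/4.$$

By Hoeffding's inequality, two functions differ in fewer than $a/4$ coordinates with probability at most $e^{-a/8}\le e^{-4\lambda}$. So property 2 fails with probability at most $N^2e^{-4\lambda}<1/4$. Fix sets with both properties.

*The matroid.* Put $B_i=Q_i\setminus\{z_i\}$ and $B_J=\bigcap_{i\in J}B_i$, with $B_\emptyset=Y$. Define

$$\rho(S)=\min\Big\{|S|,\ \min_{J\subseteq[N],\,|J|\le2\lambda}\big(8\lambda-|J|+|S\setminus B_J|\big)\Big\}.$$

This function is integer-valued, vanishes on $\emptyset$, has marginals in $\{0,1\}$, and is at most $8\lambda$.

For submodularity we use the following inequality, which holds item by item:

$$|(S\cup S')\setminus(B\cup B')|+|(S\cap S')\setminus(B\cap B')|\le|S\setminus B|+|S'\setminus B'|. \tag{7}$$

If $\rho(S')=|S'|$, then

$$\rho(S\cup S')+\rho(S\cap S')\le\rho(S)+|S'\setminus S|+|S\cap S'|=\rho(S)+\rho(S').$$

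The case $\rho(S)=|S|$ is symmetric.

Otherwise let $J,J'$ attain the minima for $S,S'$. Use $J\cap J'$ for $S\cup S'$ and $J\cup J'$ for $S\cap S'$. We have $B_{J\cap J'}\supseteq B_J\cup B_{J'}$ and $B_{J\cup J'}=B_J\cap B_{J'}$. By (7), the two resulting expressions sum to at most $\rho(S)+\rho(S')$.

It remains to justify using $J\cup J'$ when its size exceeds $2\lambda$. In that case property 1 gives

$$|B_{J\cup J'}|\le4\lambda\le8\lambda-|J\cup J'|.$$

So the expression for $J\cup J'$ is at least $|S\cap S'|$, and it still bounds $\rho(S\cap S')$ from above.

*The secret items.* Taking $J=\{i\}$ shows that $\rho(B_i)\le8\lambda-1$. On the other hand, $|Q_i\setminus B_J|\ge|J|$ for every admissible $J$. This is immediate for $J\subseteq\{i\}$, and it follows from property 2 otherwise. Since $|Q_i|\ge8\lambda$, we get $\rho(Q_i)=8\lambda$. ∎

### Proof of Lemma 6.3

*The sets.* Let $V=[a]\times[a^2]$, and let the $P_i$ be graphs of independent uniform functions $[a]\to[a^2]$. Write $P_J=\bigcup_{i\in J}P_i$. We need

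$$|P_J|\ge(a-4\lambda)|J|\qquad\text{whenever }|J|\le a. \tag{8}$$

Fix $J$ of size $j$, with $1\le j\le a$, and expose its $aj$ points in turn. Each repeats an earlier point with conditional probability at most $j/a^2\le1/a$. The probability of at least $4\lambda j$ repeats is at most

$$\binom{aj}{4\lambda j}a^{-4\lambda j}\le\Big(\frac e{4\lambda}\Big)^{4\lambda j}\le N^{-4j}.$$

As $\sum_{j\ge1}N^{-3j}<1$, some choice of sets satisfies (8).

*The matroid.* For $S\subseteq V\times Y$, let

$$h(S)=\sum_{u\in V}\rho(\{y:(u,y)\in S\}).$$

Put $F_i=P_i\times B_i$ and $F_J=\bigcup_{i\in J}F_i$. Define

$$\varphi(S,J)=h(S\cup F_J)-\sum_{i\in J}\big(h(F_i)-64\lambda^2\big),\qquad f(S)=\min\Big\{a,\ \min_{|J|\le a}\varphi(S,J)\Big\}.$$

A block $u$ lying in $c\ge1$ of the sets $P_i$, $i\in J$, contributes at most $8\lambda(c-1)$ to $\sum_{i\in J}h(F_i)-h(F_J)$. By (8), these contributions total at most $32\lambda^2|J|$. Hence, for $|J|\le a$,

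$$\varphi(S,J)\ge32\lambda^2|J|+h(S\mid F_J). \tag{9}$$

In particular $f(\emptyset)=0$. Also, $f$ is integer-valued with marginals in $\{0,1\}$.

If $f(S)=a$ or $f(S')=a$, the submodular inequality for $S,S'$ follows from monotonicity and $f\le a$. Otherwise, (9) shows that their minimizers $J,J'$ have size below $a/2$, so $J\cup J'$ is admissible. Monotonicity and submodularity of $h$ give

$$\varphi(S\cup S',J\cup J')+\varphi(S\cap S',J\cap J')\le\varphi(S,J)+\varphi(S',J').$$

Thus $f$ is a matroid rank function.

*The ranks.* First, $f(F_i)\le\varphi(F_i,\{i\})=64\lambda^2$.

Next suppose $\rho(z\mid B_i)=1$, so that also $\rho(\{z\})=1$. Let $O=P_i\times\{z\}$. We show that $\varphi(O,J)\ge a$ for all admissible $J$. For $J=\emptyset$ we have $h(O)=a$, and for $|J|=a$ we use (9).

In the remaining cases, let $J'=J\setminus\{i\}$. Every block in $P_i\setminus P_{J'}$ contributes $1$ to $h(O\mid F_J)$. By (8), the number of these blocks is at least

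$$(a-4\lambda)(|J'|+1)-a|J'|\ge a-8\lambda|J|.$$

Now (9) gives $\varphi(O,J)\ge a$. ∎

### Proof of Theorem 6.1

We use the standard information argument for the index problem. Suppose $f$ is determined by independent uniform secrets $z_1,\dots,z_G$, where $G\ge Ca^2$. Let $\Pi$ consist of the digest and the shared random bits. Independence of the secrets gives $\sum_i I(z_i;\Pi)\le C$, where $I$ now denotes mutual information. By Pinsker's inequality, there is an index $i$ such that

$$(\Pi,z_i)\ \text{ is within total variation distance }1/a\text{ of }\ (\Pi,\tilde z_i), \tag{10}$$

where $\tilde z_i$ is an independent copy of $z_i$.

In both parts below, unused items have value zero. We may assume $a\ge32\lambda$, since the stated bounds are trivial otherwise. Note that $N=2^\lambda\ge2Cn$.

*(a)* Let $a=\lfloor(n/2)^{1/4}\rfloor$ and $G=N$. Choose each $z_i$ uniformly from $Q_i$. Apply Lemma 6.2, and then Lemma 6.3 with $B_i=Q_i\setminus\{z_i\}$.

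User $i$ may choose at most $a$ items from $P_i\times Q_i$. The set $O_i=P_i\times\{z_i\}$ is feasible and has value $a$. Every feasible $S$ satisfies

$$f(S)\le64\lambda^2+|S\cap O_i|.$$

If $z_i$ were independent of her output, the expected size of this intersection would be $\mathbb E|S|/a\le1$. Its size never exceeds $a$, so for the index in (10) its true expectation is at most $2$. The ratio is therefore at least $a/(64\lambda^2+2)$.

*(b)* Let $a=\lfloor n^{1/3}\rfloor$. By decreasing $p$, we may assume it is an integer at most $a$. Form $G=Ca^2$ disjoint groups of $p$ indices from $[N]$. In group $i$, choose a secret index $z_i$ uniformly.

Apply Lemma 6.3 with $Y$ a single item of rank one. Take $B_j=\emptyset$ for secret indices and $B_j=Y$ for all others. Identifying $V\times Y$ with $V$, we get $f(P_j)=a$ for secret indices and $f(P_j)\le64\lambda^2$ for the others.

User $i$ may choose any set of size at most $\lceil a/p\rceil$, or any subset of a set $P_j$ with $j$ in group $i$. This is a $p$-system: every feasible set has size at most $a$, and a maximal feasible subset of $X$ either equals $X$ or has size at least $a/p$. Her optimal value is $a$.

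An output of the first kind has value at most $a/p+1$. An output of the second kind determines a guess $j$, say the least index in the group with $S\subseteq P_j$. Its value is at most $64\lambda^2$ unless $j=z_i$. For the index in (10), a correct guess has probability at most $1/p+1/a$. Her expected value is thus at most $2a/p+64\lambda^2+2$, which proves the bound. ∎

### Proof of Theorem 6.4

Let $a=\lfloor n^{1/3}\rfloor$ and $\beta=\lceil\log_2(qn)\rceil$. Choose a uniform set $T\subseteq E$ of size $a^2$ and a uniform subset $O\subseteq T$ of size $a$. Put $W=T\setminus O$, and let

$$f(S)=\min\big\{a,\ |S\setminus W|+\min\{|S\cap W|,\beta\}\big\}.$$

This is the rank function of a truncated partition matroid. The user may choose at most $a$ items from $T$, and $f(O)=a$.

Let $f_0(S)=\min\{a,|S|\}$. For a fixed query $S$, fix $S_0\subseteq S$ of size $f_0(S)$. Then $f(S)=f_0(S)$ unless $|S_0\cap T|>\beta$, which has probability at most

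$$\binom a{\beta+1}\Big(\frac{a^2}n\Big)^{\beta+1}\le\frac1{(\beta+1)!}\le\frac1{qn}.$$

Fix the server's random bits and apply this bound to the queries it makes on $f_0$. With probability at least $1-1/n$, it publishes the same digest for $f$ as for $f_0$.

The digest for $f_0$ is independent of $(T,O)$. With that digest, the user's output is independent of $O$ given $T$, so $\mathbb E|S\cap O|\le1$. Every feasible $S$ has $f(S)\le\min\{a,\ \beta+|S\cap O|\}$. Her expected value with the true digest is therefore at most $\beta+1+a/n$, and the ratio is at least $a/(\beta+2)$. ∎
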